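\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Cost of Controlling Linear Ensemble Systems\\ over Two-dimensional Parameterization Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a compact planar set with interior, real-analytic linear ensemble systems are never uniformly controllable, while continuous ones can be. We study how large the inputs of a continuous complex system must be to reach the unit ball of $\rC^s$, in a fixed time, with uniform error $\epsilon$. With two inputs, every system needs size $\exp\exp(c/\epsilon)$ along a sequence $\epsilon\to0$, and we construct one for which $\exp\exp(C/\epsilon)$ suffices. With $m\ge3$ inputs, we construct a system for which $\exp(C\epsilon^{-2/\min\{s,m-1\}}\log(1/\epsilon))$ suffices. For $s\le m-1$ this is optimal up to $C$. For $s>m-1$, the exponent $2/(m-1)$ is optimal among systems whose $A$-matrix is smooth on some open set. For two-input systems with such an $A$-matrix, a doubly exponential lower bound along a sequence also holds in $\rL^p$ for $2\le p<\infty$.
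\end{abstract}

\section{Introduction and Main Results}

In ensemble control, one input has to steer a whole family of systems. We consider linear ensemble systems
\begin{equation}\label{eq:model}
\dot x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad \sigma\in\Sigma,
\end{equation}
where $\Sigma$ is compact and $A:\Sigma\to\C^{n\times n}$ and $B:\Sigma\to\C^{n\times m}$ are continuous. The system is \emph{$\rL^p$-controllable} if the profiles $x(T,\cdot)$ reachable from zero are dense in $\rL^p(\Sigma,\C^n)$. For $p=\infty$, one asks for density in $\rC^0(\Sigma,\C^n)$ and speaks of \emph{uniform} controllability. These properties do not depend on $T>0$~\cite{triggiani}. Our subject is the size of the inputs that are needed when $\Sigma$ is two-dimensional.

\subsection{Cost in one dimension}

Take the system $\dot x=\sigma x+u$ over $[0,1]$. By Jackson's theorem, a $\rC^s$ target lies within $\epsilon$ of a polynomial of degree $O(\epsilon^{-1/s})$. Lemma~\ref{lem:input} below converts this polynomial into an input of size at most $\exp(C\epsilon^{-1/s}\log(1/\epsilon))$. So one input suffices, the cost is at most a single exponential, and the power of $1/\epsilon$ tends to zero as the targets become smoother.

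\subsection{Problem in two dimensions}

Now let $\Sigma\subset\R^2\cong\C$ have interior points. Dirr and Sch\"onlein~\cite{dirr} proved that a single input never gives uniform controllability; see~\cite{zaigler} for a related obstruction in $\rL^2$. Chen~\cite{chen} proved that if $A$ and $B$ are real-analytic at an interior point, then no number of inputs gives $\rL^p$-controllability for any $2\le p\le\infty$. His proof reduces the problem to scalar \emph{normal forms}
\begin{equation}\label{eq:normal}
\dot x(t,\sigma)=\sigma x(t,\sigma)+b(\sigma)u(t).
\end{equation}
We keep this name when the row vector $b$ is not real-analytic.

The hypothesis on $B$ cannot simply be dropped. Yang~\cite{yang} showed that there is a continuous $g$ such that the functions $P+Qg$, with $P$ and $Q$ polynomials in $\sigma$, are dense in $\rC^0(\Sigma,\C)$. Equivalently, the normal form with $b=(1,g)$ is uniformly controllable.

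All of these results are qualitative. They leave open whether a rough $B$ removes Chen's obstruction, or only replaces it with an enormous cost. We show that the answer depends on the number of inputs. With two inputs, the cost is doubly exponential for every continuous pair. With three, it can be as low for $\rC^1$ and $\rC^2$ targets as a dimension count permits. Part of the obstruction survives for every $m$: if $A$ is smooth, then smoothness of the targets beyond $\rC^{m-1}$ does not lower the optimal exponent. We know of no earlier cost estimates of this kind over planar domains.

\subsection{Main results}

From now on, $\Sigma\subset\C$ is compact with nonempty interior, and $T>0$ is fixed. Let $\chi_u:=\int_0^Te^{A(T-t)}Bu(t)\rd t$ be the profile reached from zero. For an integer $s\ge1$, let $\mathcal F_s$ be the set of $\rC^s$ maps $\R^2\to\C^n$ whose partial derivatives of orders $0,\ldots,s$ are bounded by one.

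\begin{definition}
The \textbf{cost} $M_{s,p}(\epsilon)\in[3,\infty]$ is the infimum of the numbers $M\ge3$ such that every $f\in\mathcal F_s$ admits an input $u$ with
$$\|u\|_{\rL^1(0,T)}\le M\quad\text{and}\quad\|\chi_u-f\|_{\rL^p(\Sigma)}\le\epsilon.$$
\end{definition}

On $\Sigma$, the set $\mathcal F_s$ is precompact and has dense span. Hence the cost is finite for every $\epsilon>0$ exactly when the system is $\rL^p$-controllable. We call $A$ \emph{somewhere smooth} if it is $\rC^\infty$ on some open disk in $\Sigma$. This is weaker than Chen's hypothesis on $A$.

\begin{theorem}\label{thm:two}
Let $m=2$ and $s\ge1$.
\begin{enumerate}
\item Every continuous pair $(A,B)$ satisfies
$$\limsup_{\epsilon\to0}\ \epsilon\log\log M_{s,\infty}(\epsilon)>0.$$
\item If, in addition, $A$ is somewhere smooth, then for $2\le p<\infty$,
\begin{equation}\label{eq:lp}
\limsup_{\epsilon\to0}\ \sqrt\epsilon\,\log\log M_{s,p}(\epsilon)>0.
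\end{equation}
\item There is a continuous $g$ such that the normal form with $b=(1,g)$ satisfies $\log\log M_{s,\infty}(\epsilon)\le C/\epsilon$ for all $s$ and all small $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:many}
Let $m\ge3$ and $s\ge1$.
\begin{enumerate}
\item For every continuous pair $(A,B)$ and $2\le p\le\infty$, there is $c>0$ such that $\log M_{s,p}(\epsilon)\ge c\,\epsilon^{-2/s}\log(1/\epsilon)$ for all small $\epsilon$.
\item If, in addition, $A$ is somewhere smooth, then
$$\limsup_{\epsilon\to0}\frac{\log\log M_{s,\infty}(\epsilon)}{\log(1/\epsilon)}\ge\frac2{m-1}.$$
\item There is a continuous $g$, independent of $s$, such that the normal form with $b=(1,\bar\sigma,\ldots,\bar\sigma^{m-2},g)$ satisfies, for all small $\epsilon$,
$$\log M_{s,\infty}(\epsilon)\le C\epsilon^{-2/\min\{s,m-1\}}\log(1/\epsilon).$$
\end{enumerate}
\end{theorem}

Thus, among systems with $A$ somewhere smooth, the least value of the upper limit in item 2 is exactly $2/\min\{s,m-1\}$. Item 1 is a classical dimension count. The substance of the theorem is in the other two items.

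Once discontinuous coefficients are admitted, the range $p\ge2$ in~\eqref{eq:lp} is exact:

\begin{theorem}\label{thm:p}
Consider normal forms with $b=(1,g)$, where $g$ need not be continuous. If $2\le p<\infty$, then~\eqref{eq:lp} holds for every $g\in\rL^p(\Sigma)$ and every $s$. On the other hand, there is $g\in\bigcap_{1\le p<2}\rL^p(\Sigma)$ such that $\log M_{1,p}(\epsilon)\le C_p\,\epsilon^{-2}\log(1/\epsilon)$ for each $1\le p<2$ and all small $\epsilon$.
\end{theorem}

Our upper bounds hold for the supremum norm of $u$, so the theorems remain true for any $\rL^r$-norm on the inputs. The lower bounds also apply to real systems, by complexification. Bounds stated with an upper limit are claimed only along a sequence of tolerances.

\subsection{Organization of the paper}

Section~\S\ref{sec:prelim} collects three approximation lemmas and proves Theorem~\ref{thm:many}(1). Section~\S\ref{sec:normal} constructs the normal forms that give the upper bounds. Section~\S\ref{sec:lower} reduces a general system to a scalar one and proves the remaining lower bounds.

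\subsection{Notations}

We write $D_w[r]$ for the closed disk with center $w$ and radius $r$, and $D[r]:=D_0[r]$. A planar variable is often written $z=x_1+\ri x_2$, and $\bar\partial:=\frac12(\partial_{x_1}+\ri\partial_{x_2})$. Positive constants $c$ and $C$ may change from line to line. They may depend on the system and on $\Sigma,T,s,p$, but not on the tolerance, on the scale index $k$, or on the target in $\mathcal F_s$.

\section{Preliminary Results}\label{sec:prelim}

In this section and the next, we fix $R\ge1$ with $\Sigma\subset D[R]$.

\subsection{From polynomials to inputs}

For a normal form, $\chi_u=bh_u$, where $h_u(z):=\int_0^Te^{z(T-t)}u(t)\rd t$. The following lemma will be applied to each entry of $h_u$.

\begin{lemma}\label{lem:input}
Fix an integer $K\ge1$. For all large $N$, if $P$ is a polynomial of degree at most $KN$ with coefficients bounded by $N^{KN}$, then there is a step function $u$ with $\|u\|_{\rL^\infty}\le N^{4KN}$ and $|h_u-P|\le N^{-N}$ on $D[R]$.
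\end{lemma}

\begin{proof}
Let $J:=(6K+4)N$ and $\tau:=T/J$. For $|w|\le1/2$, put $z=\tau^{-1}\log(1+w)$ and $G(w):=P(z)z/w$. Then $|z|\le1/\tau$ and $|z/w|\le2/\tau$, so $|G|\le N^{3KN}$ for large $N$. Let $G_J$ be the Taylor polynomial of $G$ of degree $J-1$.

For $z\in D[R]$, the number $w=e^{\tau z}-1$ satisfies $2|w|\le N^{-1/2}$ and $|w/z|\le1$. Cauchy's estimates give
$$|G(w)-G_J(w)|\le2N^{3KN-J/2}\le N^{-N}.$$
They also give $G_J(w)=\sum_{j<J}u_j(1+w)^j$ with $|u_j|\le4^JN^{3KN}\le N^{4KN}$. Set $u(t):=u_j$ for $T-t\in[j\tau,(j+1)\tau)$. Then $h_u(z)=(w/z)G_J(w)$, and the lemma follows.
\end{proof}

\subsection{A dimension count}

The next fact is a standard estimate of Kolmogorov widths~\cite{pinkus}.

\begin{lemma}\label{lem:width}
Let $\Delta$ be a disk. For every subspace $V\subset\rL^2(\Delta)$ of dimension at most $J$, there is a scalar function $\phi$ with $\|\phi\|_{\rC^s(\R^2)}\le1$ and $\dist(\phi,V)\ge c_{\Delta,s}J^{-s/2}$.
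\end{lemma}

\begin{proof}
Place in $\Delta$ disjointly supported translates $\phi_1,\ldots,\phi_{2J}$ of a bump of width $cJ^{-1/2}$ and height $c'J^{-s/2}$. Averaged over all signs, $\dist(\sum\pm\phi_i,V)^2$ equals $\sum\dist(\phi_i,V)^2$. By Bessel's inequality, this is at least $J\|\phi_1\|_{\rL^2}^2\ge cJ^{-s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}(1)]
Expand $e^{A(T-t)}$ in its Taylor series. The first entry of $\chi_u$ then lies within $\|u\|_{\rL^1}C^N/N!$ of a fixed space of dimension at most $mN$. By Lemma~\ref{lem:width},
$$C\epsilon+M_{s,p}(\epsilon)\,C^N/N!\ge c(mN)^{-s/2}.$$
Take $N=\lfloor c'\epsilon^{-2/s}\rfloor$ with $c'$ small. Then $M_{s,p}(\epsilon)\ge\epsilon N!/C^N$, and Stirling's formula gives the claim.
\end{proof}

\subsection{Runge approximation on parallel strips}

For $0<\tau\le1$ and $j\in\mathbb Z$, consider the vertical strips
\begin{equation}\label{eq:strips}
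I_j:=\{z: x_1/\tau-j\in[0,\tfrac17]\},\qquad I'_j:=\{z: x_1/\tau-j-\tfrac12\in[0,\tfrac17]\}.
\end{equation}
Consecutive strips are $5\tau/14$ apart, so their closed $\tau/7$-neighborhoods are disjoint.

\begin{lemma}\label{lem:runge}
There is $C_0\ge1$, depending only on $R$, with the following property. Let $\varphi$ be holomorphic and bounded by $X$ on these neighborhoods, and let $\Lambda\ge C_0$. Then there is an entire function $Q$ such that
\begin{align*}
|Q-\varphi|&\le C_0X\tau^{-2}e^{-\Lambda/2}&&\text{on }K:=D[3R]\cap\textstyle\bigcup_j(I_j\cup I_j'),\\
|Q|&\le X\exp(\Lambda e^{C_0/\tau})&&\text{on }D[3R].
\end{align*}
\end{lemma}

\begin{proof}
There is a classical entire function $\mathcal E$ that equals $\exp(e^w)+O(1)$ in the half-strip $\{\re w\ge0,\ |\im w|\le\pi\}$ and is bounded outside it~\cite[Part III, Problems 158--160]{polya}. Let $F(w):=\mathcal E(w+\log\Lambda)/\mathcal E(\log\Lambda)$. Then $F(0)=1$ and $|F(w)|\le C\exp(\Lambda e^{|w|})$. Moreover, $|F|\le Ce^{-\Lambda/2}$ outside $\{\re w\ge-1,\ |\im w|\le\pi\}$, and hence at all points at distance at least $4$ from $[0,\infty)$.

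For each of the $O(1/\tau)$ strips that meet $D[3R]$, cut its neighborhood at $x_2=\pm4R$. Let $\mathcal C\subset D[6R]$ be the union of the positively oriented boundaries of the resulting rectangles. For $\zeta\in\mathcal C$, let $d_\zeta:=\ri$ if $\im\zeta\ge0$, and $d_\zeta:=-\ri$ otherwise. The ray $\zeta+d_\zeta[0,\infty)$ stays at distance at least $\tau/7$ from $K$. The function
$$Q(z):=\frac1{2\pi\ri}\int_{\mathcal C}\Big[1-F\Big(\frac{28(z-\zeta)}{\tau d_\zeta}\Big)\Big]\frac{\varphi(\zeta)}{\zeta-z}\rd\zeta$$
is entire. The first estimate follows from Cauchy's formula, since $\mathcal C$ has length $O(1/\tau)$. For the second, bound the integrand on $|z|=7R$ and use the maximum principle.
\end{proof}

\section{Normal Forms of Small Cost}\label{sec:normal}

This section proves Theorems~\ref{thm:two}(3) and~\ref{thm:many}(3), and the second half of Theorem~\ref{thm:p}.

\emph{Outline of proof:} We choose $g$ so that $\bar\partial^{m-1}g$ is a sum of measures on finer and finer grids, with rapidly decreasing weights. A holomorphic multiplier suppresses the coarser grids and prescribes values on the current one. The finer grids are too light to interfere. Rapidly decreasing weights go back to Bram's construction of cyclic vectors~\cite{bram}. Cauchy transforms and their higher-order analogs are the usual tools for polynomial and rational modules~\cite{ofarrell,trent,yang}.

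For $m\ge3$, the fundamental solution of $\bar\partial^{m-1}$ is locally bounded. The grids can then consist of tiny clusters, which polynomials separate cheaply. For $m=2$ it is unbounded, and we use grids of lines to keep $g$ continuous.

\subsection{Grids of points}

Put $\nu:=m-1$. We treat two cases together: $m\ge3$ with $p=\infty$, and $m=2$ with $1\le p<2$. Since $\mathcal F_{s+1}\subset\mathcal F_s$, we may assume that $s\le\nu$. The fundamental solution of $\bar\partial^\nu$ is
$$E(z):=\frac{\bar z^{\nu-1}}{\pi(\nu-1)!\,z},\qquad E(0):=0.$$
It is homogeneous of degree $\nu-2$, and it is locally in $\rL^p$ in both cases.

For $k\ge1$, let $G_k$ be the set of points of $D[R+3]$ whose two coordinates are odd multiples of $2^{-k-1}$. It has at most $C4^k$ elements. We multiply all targets by a fixed smooth cutoff that equals one on $D[R]$ and is supported in $D[R+1]$.

\begin{lemma}\label{lem:spline}
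For large $k$ and every such target $f$, there are numbers $\gamma_\alpha$, with $|\gamma_\alpha|\le C2^{\nu k}$, such that $S:=\sum_{\alpha\in G_k}\gamma_\alpha E(\cdot-\alpha)$ satisfies $\|S-f\|_{\rL^p(D[R+1])}\le C2^{-sk}$. The $\gamma_\alpha$ do not depend on $p$.
\end{lemma}

\begin{proof}
Let $\tau:=2^{-k}$. Mollify $f$ at scale $\tau$, using a compactly supported kernel whose moments of orders $1,\ldots,\nu$ vanish. The result $f_\tau$ satisfies $|f_\tau-f|\le C\tau^s$. Also, $f_\tau=E*\psi$, where $\psi:=\bar\partial^\nu f_\tau$ is supported in $D[R+2]$ and $|\psi|\le C\tau^{s-\nu}$.

For $\zeta\in D[R+2]$, choose measurably a $(\nu+1)\times(\nu+1)$ block of $G_k$ within distance $C_1\tau$ of $\zeta$. Tensor-product Lagrange interpolation on this block gives uniformly bounded weights $w_\alpha(\zeta)$. They reproduce the value at $\zeta$ of every polynomial in $(x_1,x_2)$ of degree at most $\nu$. Put $\gamma_\alpha:=\int w_\alpha\psi$. Then
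$$(f_\tau-S)(z)=\int\mathcal K(z,\zeta)\psi(\zeta)\rd\zeta,\qquad \mathcal K(z,\zeta):=E(z-\zeta)-\sum_\alpha w_\alpha(\zeta)E(z-\alpha),$$
where $\mathrm d\zeta$ is area measure.

For $|z-\zeta|>2C_1\tau$, Taylor's theorem gives $|\mathcal K|\le C\tau^{\nu+1}|z-\zeta|^{-3}$. This region contributes at most $C\tau^\nu$ to $\int|\mathcal K|\rd\zeta$. If $\nu\ge2$, then $|\mathcal K|\le C\tau^{\nu-2}$ on the remaining region, which also contributes at most $C\tau^\nu$. If $\nu=1$, the remaining region contributes at most $C\tau+C\tau^2/\dist(z,G_k)$. This has $\rL^p$-norm at most $C\tau$, because $p<2$. Multiplying by the bound on $\psi$ completes the proof.
\end{proof}

We now define $g$. Let $\eta_k:=2^{-Lk4^k}$, where $L\ge1$ will be fixed below. Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $\{0,1\}$, and let $\pi_k$ be the law of $\sum_{i>k}\xi_i\eta_i$. This measure has no atoms and is supported in the real interval $[0,2\eta_{k+1}]$. Put
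$$\mu:=\sum_{k\ge1}\eta_k\sum_{\alpha\in G_k}\delta_\alpha*\pi_k,\qquad g:=E*\mu.$$
The measure $\mu$ is finite, atomless, and supported in $D[R+4]$. If $m\ge3$, then $g$ is continuous by dominated convergence. If $m=2$, then $g\in\rL^p(\Sigma)$ for all $p<2$.

\begin{proof}[Proof of Theorem~\ref{thm:many}(3) and of the second half of Theorem~\ref{thm:p}]
Fix a large $k$ and take the $\gamma_\alpha$ from Lemma~\ref{lem:spline}. The set
$$Z_k:=\Big\{\alpha+\sum_{j<i\le k}\xi_i\eta_i:\ 1\le j<k,\ \alpha\in G_j,\ \xi_i\in\{0,1\}\Big\}$$
has at most $C\sum_{j<k}4^j2^{k-j}\le C4^k$ points. Their imaginary parts are multiples of $2^{-k}$, so they lie at distance at least $2^{-k-1}$ from $G_k$. Define
$$Q(z):=\frac1{\eta_k}\sum_{\alpha\in G_k}\gamma_\alpha\prod_{\alpha'\in(G_k\cup Z_k)\setminus\{\alpha\}}\frac{z-\alpha'}{\alpha-\alpha'}.$$
Each product has at most $C4^k$ factors, each bounded by $C2^k$ on $D[R+5]$. Hence
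$$|Q|+|Q'|\le2^{C_2k4^k}/\eta_k\quad\text{on }D[R+4],$$
where $C_2\ge1$ does not depend on $L$, on $p$, or on $s\le\nu$. We fix $L:=C_2$.

Consider the measure $Q\mu$ level by level. The levels $j<k$ are supported within $2\eta_{k+1}$ of $Z_k$, where $Q$ vanishes. Level $k$ is supported within $2\eta_{k+1}$ of $G_k$, where $\eta_kQ(\alpha)=\gamma_\alpha$. The levels $j>k$ have total $\mu$-mass at most $C4^k\eta_{k+1}$. Since $\eta_{k+1}/\eta_k\le2^{-3Lk4^k}$, we obtain in total variation
$$\Big\|Q\mu-\sum_{\alpha\in G_k}\gamma_\alpha\delta_\alpha*\pi_k\Big\|\le C4^k2^{Lk4^k}\frac{\eta_{k+1}}{\eta_k}\le2^{-\nu k}.$$
So $E*(Q\mu)$ is within $C2^{-\nu k}$ of $S*\pi_k$ in $\rL^p(\Sigma)$. By Lemma~\ref{lem:spline}, Minkowski's inequality, and the bound $|f*\pi_k-f|\le C\eta_{k+1}$,
$$\|E*(Q\mu)-f\|_{\rL^p(\Sigma)}\le C2^{-sk}.$$

On the other hand,
$$E*(Q\mu)(z)=Q(z)g(z)-\frac1{\pi(\nu-1)!}\int(\bar z-\bar\zeta)^{\nu-1}\,\frac{Q(z)-Q(\zeta)}{z-\zeta}\rd\mu(\zeta).$$
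The right side has the form $Qg+\sum_{j=0}^{m-2}\bar z^jP_j(z)$. The polynomials $Q$ and $P_j$ have degree at most $C4^k$ and coefficients at most $2^{Ck4^k}$. Lemma~\ref{lem:input}, with $N=4^k$, gives an input with $\log\|u\|_{\rL^\infty}\le Ck4^k$ and error at most $C2^{-sk}$. It remains to take the least $k$ for which $C2^{-sk}\le\epsilon$.
\end{proof}

\subsection{Grids of lines}

Let $\Gamma$ be the distribution function of $\sum_{i\ge1}\xi_i8^{-i}$. It is continuous, and it rises from $0$ to $1$ on $[0,1/7]$. With $C_0$ from Lemma~\ref{lem:runge}, put $c_k:=\exp(-e^{C_08^k})$ and
$$g(z):=\sum_{k\ge1}c_k\sum_{|j|\le4R8^k}\Gamma\big(8^kx_1-j-\tfrac12\big).$$
This function is bounded and continuous. Let $g_k$ be the sum of its first $k$ levels. For $\tau=8^{-k}$, level $k$ is locally constant off the strips $I_j'$ of~\eqref{eq:strips}. The earlier levels are locally constant off the strips $I_j$, because their points of increase lie in $\tau\mathbb Z+[0,\tau/7]$.

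\begin{proof}[Proof of Theorem~\ref{thm:two}(3)]
Let $f\in\mathcal F_1$, let $k$ be large, and let $\tau=8^{-k}$. The functions
$$f_j(z):=\frac1{\sqrt\pi\,\tau}\int_\R f(j\tau+\ri t)\,e^{(z-j\tau-\ri t)^2/\tau^2}\rd t$$
are entire. The kernel has integral one for each $z$, so $|f_j-f|\le C\tau$ where $|x_1-j\tau|\le\tau$. Define
$$S(z):=f_j(z)+(f_{j+1}-f_j)(z)\,\Gamma(x_1/\tau-j-\tfrac12)\quad\text{for }j\tau\le x_1\le(j+1)\tau.$$
Then $S$ is continuous and $|S-f|\le C\tau$.

Let $\varphi:=0$ near $I_j$ and $\varphi:=(f_{j+1}-f_j)/c_k$ near $I_j'$. Then $S-\varphi g_k$ is holomorphic inside each strip that meets $D[3R]$. Apply Lemma~\ref{lem:runge} with $X=1/c_k$ and $\Lambda=4e^{C_0/\tau}$. For large $k$ we obtain
$$|Q-\varphi|\le\tau^2\ \text{ on }K,\qquad|Q|\le\exp(5e^{2C_0/\tau})\ \text{ on }D[3R].$$
Since $|g-g_k|\le C8^k\exp(-e^{8C_0/\tau})$, we also have $|Q(g-g_k)|\le\tau$ on $D[3R]$.

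Let $\tilde g$ be the continuous function that equals $g_k$ off the strips and is affine in $x_1$ on each strip. Its gradient is at most $C/\tau$. On $D[3R]$, put
$$V:=S-Qg_k+(Q-\varphi)(g_k-\tilde g),$$
where the last term is zero off the strips. The function $V$ is continuous, and it is holomorphic off the strips. On a strip it equals $(S-\varphi g_k)+(\varphi-Q)\tilde g$. So $V$ is Lipschitz and $|\bar\partial V|\le C\tau$. Therefore
$$P:=V-\frac1{\pi z}*\big(\mathbf 1_{D[3R]}\,\bar\partial V\big)$$
is holomorphic inside $D[3R]$, and $|P-V|\le C\tau$. Combining the estimates gives $|P+Qg-f|\le C\tau$ on $D[3R]$. In particular, $|P|\le C(1+|Q|)$.

Truncate the Taylor series of $P$ and $Q$ at degree $N:=\lceil e^{3C_0/\tau}\rceil$. By Cauchy's estimates, the truncation errors on $D[R]$ are at most $\tau$, and the coefficients are at most $N^N$. Lemma~\ref{lem:input} gives an input with error at most $C\tau$ and $\|u\|_{\rL^\infty}\le\exp\exp(C/\tau)$. Take the least $k$ with $C8^{-k}\le\epsilon$.
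\end{proof}

\section{Reductions and Lower Bounds}\label{sec:lower}

Let $p\in\{2,\infty\}$ and write $M:=M_{s,p}$. By H\"older's inequality, the case $p=2$ of~\eqref{eq:lp} implies the others. We may assume that the system is $\rL^p$-controllable, since otherwise $M(\epsilon)=\infty$ for all small $\epsilon$.

\emph{Outline of proof:} We compare the inputs used at tolerances $2^{-k}$ and $2^{-k-1}$. If the cost is too small, then the holomorphic functions at the finer tolerance exceed those at the coarser one by a factor of at most $C^k$, on a slightly smaller disk. Iterating bounds them by $e^{Ck^2}$ on a fixed disk. This contradicts the dimension count.

\subsection{Reduction to a scalar system}

The reduction follows Chen~\cite[Section 4]{chen}. Start with an open disk in $\Sigma$, chosen so that $A$ is smooth on it if $A$ is somewhere smooth. Near a point of the disk where the number of distinct eigenvalues is largest, their multiplicities are constant. There, an eigenvalue branch $a$ is as regular as $A$, as its Riesz projection shows. Shrink the disk so that $A-aI$ has constant rank. After shrinking again, there is a continuous row vector $\ell$, with one entry identically one, such that $\ell A=a\ell$. Then
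$$\ell\chi_u=bh_u,\qquad b:=\ell B,\qquad h_u:=\int_0^Te^{a(T-t)}u(t)\rd t.$$
A scalar target $\phi$ equals $\ell f$, where $f$ has $\phi$ in the corresponding entry and zeros elsewhere.

\emph{Case 1: $A$ is only continuous, and $p=\infty$.} On a fiber of $a$, the functions $bh_u$ span a space of dimension at most $m$. So each fiber has at most $m$ points. A continuous map from a planar domain to the plane with finite fibers is a homeomorphism of some open disk onto an open set~\cite{vaisala}. We restrict to such a disk and let $z$ be a translate of $\sigma$. The words \emph{holomorphic} and \emph{harmonic} will refer to the coordinate $a$.

\emph{Case 2: $A$ is somewhere smooth.} Suppose that $a$ has rank at most one throughout the disk. By the rank theorem, there are local coordinates $(t_1,t_2)$ in which $a$ does not depend on $t_1$. By Fubini's theorem, an $\rL^2$-limit of functions $bh_u$ lies in the span of $b_1,\ldots,b_m$ on almost every slice $t_2=\mathrm{const}$. This cannot hold for all of $1,t_1,\ldots,t_1^m$. Hence $a$ is a local diffeomorphism somewhere, and we use a translate of $a$ as the coordinate $z$.

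In both cases, $b$ does not vanish on any open set. Permuting and rescaling the inputs changes the cost by a bounded factor. We may therefore work on a small coordinate disk $D[R]$, where now $R\le1$, on which $|b_1-1|\le1/2$.

Put $\epsilon_k:=2^{-k}$, and for $0<r\le R$ define
\begin{align*}
\mathcal H_k&:=\{h_u:\ \|u\|_{\rL^1}\le2M(\epsilon_k),\ \|bh_u\|_{\rL^p(D[R])}\le1\},\\
X_k(r)&:=\max\Big\{1,\ \sup_{h\in\mathcal H_k}\,\sup_{D[r]}|h|\Big\}.
\end{align*}
The numbers $X_k(r)$ are nondecreasing in $k$ and $r$, and $X_k(R)\le CM(\epsilon_k)$. After multiplying targets by a fixed cutoff, the definition of cost gives the following: for every $k$ and every scalar $\phi$ in a fixed bounded subset of $\rC^s(D[2])$,
\begin{equation}\label{eq:approx}
\text{there is }h_\phi\in C\mathcal H_k\text{ with }\|bh_\phi-\phi\|_{\rL^p(D[R])}\le C\epsilon_k.
\end{equation}

\begin{lemma}\label{lem:local}
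For each $r\in(0,R]$, we have $k^{-2}\log X_k(r)\to\infty$.
\end{lemma}

\begin{proof}
The set $a(D[r])$ contains a disk centered at $a(0)$. Choose a disk $\Delta\subset D[r]$ that $a$ maps into the concentric disk of half the radius. On $\Delta$, each $h\in\mathcal H_k$ is within $2^{1-N}X_k(r)$ of a polynomial in $a$ of degree less than $N$. By~\eqref{eq:approx} and Lemma~\ref{lem:width},
$$C\epsilon_k+C2^{-N}X_k(r)\ge c_r(mN)^{-s/2}.$$
For $N=k+\lceil\log_2X_k(r)\rceil$, this gives $N\ge c_r4^{k/s}$.
\end{proof}

\subsection{Two inputs}

Let $m=2$ and write $h=(P,Q)^\top$. Define $Y_k(r)$ like $X_k(r)$, with $|Q|$ in place of $|h|$, and put $y_k:=\log Y_k$. From $b_1P=bh-b_2Q$ we get $X_k(r/2)\le C_rY_k(r)$, using the mean value inequality if $p=2$. So Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:ygrowth}
y_k(r)/k^2\to\infty\quad\text{for each }r\in(0,R].
\end{equation}
Let $\beta:=2$ if $p=\infty$, and $\beta:=\sqrt2$ if $p=2$.

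\begin{proposition}\label{prop:two}
There are $c,C>0$ such that, for all large $k$ and all $0<r<r+\delta\le R$,
$$y_{k+1}(r)\le y_k(r+\delta)+k+Ce^{-c\delta\beta^k}y_{k+1}(r+\delta).$$
\end{proposition}

\begin{proof}
Fix $h=(P,Q)^\top\in\mathcal H_{k+1}$ and $z^*=x_1^*+\ri x_2^*\in D[r]$. Let $\Delta$ be the open disk of radius $\delta$ about $z^*$. With $\epsilon:=\epsilon_k$, put
$$v:=\log^+\frac{\epsilon|Q|}{Y_k(r+\delta)},\qquad\Omega:=\{z\in\Delta:v(z)>0\}.$$
Since $v\le y_{k+1}(r+\delta)$ on $\Delta$, it suffices to prove that
\begin{equation}\label{eq:decay}
v(z^*)\le Ce^{-c\delta\beta^k}\sup_\Delta v.
\end{equation}
We may assume that $z^*\in\Omega$.

For $\phi\in\{1,x_1,x_2,\bar z\}$, take $h_\phi=(P_\phi,Q_\phi)^\top$ from~\eqref{eq:approx}. The function $S_\phi:=P_\phi-Q_\phi P/Q$ is holomorphic near $\overline\Omega$, and
$$b_1S_\phi=bh_\phi-(Q_\phi/Q)\,bh.$$
Since $|Q_\phi/Q|\le C\epsilon$ on $\overline\Omega$, we obtain
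\begin{equation}\label{eq:thin}
\|b_1S_\phi-\phi\|_{\rL^p(\Omega)}\le C\epsilon.
\end{equation}
This forces $\Omega$ to be thin, which we exploit differently in the two norms.

\emph{The case $p=\infty$.} For large $k$, the holomorphic functions $Z_j:=S_{x_j}/S_1$ satisfy $|Z_j-x_j|\le C_1\epsilon$ on $\overline\Omega$, for $j=1,2$. Let $\kappa:=1/(C_1\epsilon)$ and
$$W:=\sum_{j=1}^2\re\cosh\big(\kappa(Z_j-x_j^*)\big).$$
For real $t$ and $t'$ with $|t'|\le1$, we have $\re\cosh(t+\ri t')\ge\frac14e^{|t|}$. So $W$ is positive on $\overline\Omega$, and $W\ge\frac14e^{\kappa\delta/2-1}$ on $\overline\Omega\cap\partial\Delta$. Also, $W(z^*)\le4$. Both $v$ and $W$ are harmonic in $\Omega$, and $v=0$ on $\partial\Omega\cap\Delta$. The maximum principle gives $v\le4e^{1-\kappa\delta/2}(\sup_\Delta v)W$ in $\Omega$. This proves~\eqref{eq:decay}.

\emph{The case $p=2$.} Here $P$ and $Q$ are entire functions of $z$. Let $\psi\ge0$ be Lipschitz and vanish off $\Omega$. Integration by parts gives
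$$\int\psi S_1=\int(S_{\bar z}-\bar zS_1)\,\bar\partial\psi.$$
(The same duality links approximation of $\bar z$ to torsional rigidity~\cite{fleeman}.) By~\eqref{eq:thin}, both $S_{\bar z}-\bar zS_1$ and $S_1-1/b_1$ have norm at most $C\epsilon$ in $\rL^2(\Omega)$. Since $\re(1/b_1)\ge2/3$, Poincar\'e's inequality on $D[1]$ gives $\|\psi\|_{\rL^1}\le C\epsilon\|\nabla\psi\|_{\rL^2}$. Nash's inequality~\cite{nash} in the plane reads $\|\psi\|_{\rL^2}^2\le C\|\psi\|_{\rL^1}\|\nabla\psi\|_{\rL^2}$. Hence
\begin{equation}\label{eq:gap}
\|\psi\|_{\rL^2}\le C_1\sqrt\epsilon\,\|\nabla\psi\|_{\rL^2}.
\end{equation}

We finish with Agmon's method of exponential weights~\cite{agmon}. Let $\kappa:=1/(2C_1\sqrt\epsilon)$ and $\theta:=(e^{\kappa(\delta-|z-z^*|)}-1)^+$. Then $|\nabla\theta|=\kappa(\theta+1)$ almost everywhere on $\Delta$. As $v$ is nonnegative, locally Lipschitz, and subharmonic,
$$\int|\nabla(\theta v)|^2=\int v^2|\nabla\theta|^2+\int\nabla v\cdot\nabla(\theta^2v)\le\int v^2|\nabla\theta|^2.$$
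Applying~\eqref{eq:gap} to $\theta v$ gives $\|\theta v\|_{\rL^2}\le\frac12\|(\theta+1)v\|_{\rL^2(\Delta)}$. Thus $\|(\theta+1)v\|_{\rL^2(\Delta)}\le2\|v\|_{\rL^2(\Delta)}$. On $D_{z^*}[\delta/2]$ we have $\theta+1\ge e^{\kappa\delta/2}$. The mean value inequality on this disk yields $v(z^*)\le4e^{-\kappa\delta/2}\sup_\Delta v$, which is~\eqref{eq:decay}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(1),(2) and of the first half of Theorem~\ref{thm:p}]
Take $c$ and $C$ from Proposition~\ref{prop:two}. Choose $\eta>0$ so small that the numbers $\delta_i:=3\eta c^{-1}\beta^{-i/2}$, for $i\ge0$, have sum at most $R/2$. Put $r_0:=R$ and $r_{i+1}:=r_i-\delta_i$.

Suppose that the upper limit in question is zero. Then there is $k_0$ such that, for $k\ge k_0$, the proposition applies, $y_k(R)\le\exp(\eta\beta^k)$, and $C(k+1)^2\le\exp(\eta\beta^{k/2})$. We claim that
\begin{equation}\label{eq:induction}
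y_k(r_i)\le\exp(\eta\beta^{k-i})+ik\quad\text{for all }i\ge0\text{ and }k\ge k_0+i.
\end{equation}
This holds for $i=0$. Assume it for $i$, and let $k\ge k_0+i$. Since $i\le k$ and $\beta\le2$,
$$Cy_{k+1}(r_i)\le\exp\big(\eta\beta^{k/2}+\eta\beta^{k+1-i}\big)\le\exp(c\delta_i\beta^k).$$
The proposition then gives $y_{k+1}(r_{i+1})\le y_k(r_i)+k+1$. This proves~\eqref{eq:induction} for $i+1$.

Taking $i=k-k_0$, we find $y_k(R/2)\le\exp(\eta\beta^{k_0})+k^2$, which contradicts~\eqref{eq:ygrowth}. For $p=2$, the argument for the scalar system used only that $b_2\in\rL^2$. It therefore covers Theorem~\ref{thm:p} as well.
\end{proof}

\subsection{Three or more inputs}

It remains to prove Theorem~\ref{thm:many}(2). We are in Case 2, with $p=\infty$ and $\nu=m-1\ge2$. Suppose that the assertion fails. Then there is $\gamma\in(0,2/\nu)$ such that, for all large $k$,
$$k+\log X_{k+1}(R)\le N:=\epsilon^{-\gamma},\qquad\text{where }\epsilon:=\epsilon_k.$$
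Fix $\alpha$ with $0<\alpha<1/\nu-\gamma/2$, and put $\delta:=\epsilon^\alpha$.

\begin{proposition}\label{prop:disks}
There is $C_1\ge1$ such that the following holds for all large $k$. If $h\in\mathcal H_{k+1}$ and $D_{z^*}[3\delta]\subset D[r]\subset D[R]$, then $D_{z^*}[3\delta]$ contains a disk of radius $\epsilon^2$ on which $|h|\le C_1X_k(r)/\epsilon$.
\end{proposition}

\begin{proof}
We may assume that $|h(z_1)|\ge1$ at some $z_1\in D_{z^*}[\delta]$, since otherwise there is nothing to prove. Let $f:=(1,\bar z,\ldots,\bar z^\nu)$. By~\eqref{eq:approx}, there is an entire $m\times m$ matrix $H$ with
\begin{equation}\label{eq:H}
|bH-f|\le C\epsilon\quad\text{and}\quad|H|\le CX_k(r)\quad\text{on }D[r].
\end{equation}
The polynomial $t\mapsto\det(H(z_1)+tI)$ is monic, so its modulus is at least $\epsilon^m$ for some $|t|=\epsilon$. Replacing $H$ with $H+tI$ preserves~\eqref{eq:H}, with a larger $C$. Hence we may assume that $|\det H(z_1)|\ge\epsilon^m$.

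Put $\lambda:=\operatorname{adj}(H)h$, so that $H\lambda=(\det H)h$. Then $|\lambda(z_1)|\ge e^{-CN}$, and $|\lambda|\le e^{CN}$ on $D[r]$. Let $\rho:=L\epsilon^{1/\nu}$, where the constant $L\ge1$ is fixed below. The constants $c$ and $C$ do not depend on $L$. Let $z_0$ maximize
$$\log|\lambda(z)|-|z-z_1|^2/\rho^2$$
over $D_{z_1}[2\delta]$. For large $k$, we have $\rho\le\delta$ and $|z_0-z_1|\le C\rho\sqrt N\le\delta$. By maximality, the holomorphic vector
$$\Lambda(w):=\exp\big(-2w\,\overline{(z_0-z_1)}/\rho\big)\,\frac{\lambda(z_0+\rho w)}{|\lambda(z_0)|}$$
satisfies $|\Lambda(0)|=1$ and $|\Lambda(w)|\le e^{|w|^2}\le e$ for $|w|\le1$.

The function $\Phi(w):=f(z_0+\rho w)\Lambda(w)$ solves the elliptic equation $\bar\partial^m\Phi=0$. Moreover,
$$\bar\partial^i\Phi(0)=i!\,\rho^i\sum_{j=i}^\nu\binom ji\bar z_0^{\,j-i}\Lambda_j(0),\qquad0\le i\le\nu.$$
This system is triangular and $|z_0|\le1$, so one of these derivatives has modulus at least $c\rho^\nu$. Interior elliptic estimates give a point of $D[1/2]$ where $|\Phi|\ge c\rho^\nu$. By Cauchy's estimates, $|\nabla\Phi|\le C$ on $D[3/4]$. So the lower bound persists, with a smaller $c$, on a disk of radius $c\rho^\nu$. In the variable $z$, this is a disk of radius $c\rho^{\nu+1}\ge\epsilon^2$ on which
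$$\lambda\ne0\quad\text{and}\quad|f\lambda|\ge c\rho^\nu|\lambda|=cL^\nu\epsilon|\lambda|.$$

On the other hand, \eqref{eq:H} and $|bh|\le1$ give $|f\lambda|\le|\det H|+C\epsilon|\lambda|$. Fix $L$ with $cL^\nu\ge C+1$. On the disk just found, $|\det H|\ge\epsilon|\lambda|>0$. Therefore $|h|=|H\lambda|/|\det H|\le|H|/\epsilon$ there, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}(2)]
Let $k$ be large, $R/2\le r\le R$, and $h\in\mathcal H_{k+1}$. The function
$$v:=\log^+\frac{\epsilon|h|}{C_1X_k(r)}$$
is subharmonic and at most $N$ on $D[r]$. Let $z^*\in D[r-9\delta]$. By Proposition~\ref{prop:disks}, $v$ vanishes on a disk of radius $\epsilon^2$ whose center is within $3\delta$ of $z^*$. Apply the three-circles theorem about this center, with radii $\epsilon^2$, $3\delta$, and $6\delta\le1$. It gives
$$v(z^*)\le\frac{\log(3\delta/\epsilon^2)}{\log(6\delta/\epsilon^2)}\,\sup_{D_{z^*}[9\delta]}v\le\Big(1-\frac1{2k}\Big)\sup_{D_{z^*}[9\delta]}v.$$
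After $k^3$ applications, $v\le Ne^{-k^2/2}\le1$ on $D[r-9k^3\delta]$. Hence
$$X_{k+1}\big(r-9k^32^{-\alpha k}\big)\le eC_12^kX_k(r).$$
The series $\sum k^32^{-\alpha k}$ converges. Iterating from $r=R$ and a sufficiently large index, we get $\log X_k(R/2)=O(k^2)$. This contradicts Lemma~\ref{lem:local}.
\end{proof}

\section{Conclusions}

For continuous systems over a planar set with interior, Chen's obstruction turns into a lower bound on the cost. Two inputs can give uniform controllability, but at best at a doubly exponential cost. Three inputs are necessary and sufficient for a bound of the form $\exp(\epsilon^{-C})$ at all small tolerances. When $m\ge3$ and $A$ is somewhere smooth, the optimal exponent for $\rC^s$ targets is $2/\min\{s,m-1\}$. We have not determined the optimal power of $\epsilon$ in~\eqref{eq:lp}, nor whether the function $g$ in the second half of Theorem~\ref{thm:p} can be taken continuous.

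\end{document}
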